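# Second-order Limits of Overcomplete Two-layer Autoencoders, and Missing Them with Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-layer autoencoder with an odd activation compresses isotropic Gaussian data at rate $r=n/d<1$, gradient methods converge to a global minimizer of the population risk. Shevchenko, Kögler, Hassani and Mondelli, who proved this, expected the same for $r>1$ and large $d$. We determine to what precision their expectation holds. The minimum risk exceeds their lower bound by $(\kappa+o(1))/d$, with $\kappa$ explicit. For the sign and for smooth activations, every local minimizer of the weight-tied risk has excess at most $(3\kappa+o(1))/d$, so the landscape is benign to leading order. Exact optimality, however, fails in two ways. First, for every rational $r>1$ we construct spurious local minimizers in arbitrarily large dimension. As $r$ grows, their excesses fill the interval between $\kappa/d$ and $3\kappa/d$, so the constant 3 is optimal. Second, for every $r>1$, projected gradient descent from a Gaussian initialization reaches excess $(3\kappa+o(1))/d$ in polylogarithmic time and stays there for any time $o(d)$.

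## 1 Introduction

The two-layer autoencoder on Gaussian data is one of the few non-linear networks for which both the optimal performance and the outcome of training are known. It reconstructs $x\sim\mathcal N(0,I_d)$ as $A\sigma(Bx)$, where the encoder $B\in\mathbb R^{n\times d}$ has unit rows, $A\in\mathbb R^{d\times n}$, and $\sigma$ is odd. Its population risk is
$$\mathcal R(A,B)=d^{-1}\,\mathbb E\|x-A\sigma(Bx)\|^2 .$$

Below rate $r=n/d=1$, Shevchenko et al. [SKHM23] show that the optimal encoders have orthonormal rows. Weight-tied gradient flow finds them from every full-rank initialization, and projected gradient descent finds them from a Gaussian initialization at a dimension-free exponential rate.

For $r>1$, they prove a lower bound $\mathrm{LB}(r)$ and match it up to $O(d^{-1/2+\epsilon})$ with a random encoder. They expect both convergence theorems to extend to $r>1$ for large $d$ [SKHM23, Section 4.2]. This leads to our question:

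> *Above rate one, how close to the global minimum can gradient methods be guaranteed to get?*

**Main contributions.** The answer lies at order $1/d$. We measure the excess $\mathcal R-\mathrm{LB}(r)$ in units of $\kappa/d$, where $\kappa$ is an explicit function of $r$ and $\sigma$.

- Section 4.1 fixes the benchmark. For every $r>1$, the global minimum has excess $1+o(1)$ (Theorem 4.1).
- Section 4.2 locates the local minimizers. In the weight-tied model, they all have excess at most $3+o(1)$ (Theorem 4.2). Spurious ones exist at every rational rate, with or without weight-tying, and their excesses are dense in $[1,3]$ as the rate varies (Theorem 4.3). Hence the global convergence of gradient flow does not extend to $r>1$, however large $d$ is.
- Section 4.3 treats projected gradient descent from a Gaussian initialization. At every rate $r>1$ it stalls at excess $3+o(1)$ for any time $o(d)$ (Theorem 4.4). Hence the dimension-free convergence rate does not extend either.

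**Proof techniques.** Near the optimum, the risk has a stiff part, which forces $B$ to be a tight frame, and a weak part, proportional to $\sum_{i\ne j}\langle b_i,b_j\rangle^4$. The excess of a tight frame is then the kurtosis of its inner products. This is 1 when their magnitudes are equal and 3 when they are Gaussian.

To bound local minimizers, we average the second-order optimality condition over directions that the stiff part does not see. To build spurious ones, we spread a sparse projection matrix over a combinatorial design and show that the result is stable when more than a third of the inner products are non-zero in a uniform sense. For gradient descent, we track the iterates until they reach a random tight frame, and then show that too little energy remains to leave it quickly.

## 2 Related Work

**Theory of autoencoders.** Linear autoencoders have no spurious local minima [BH89]. For non-linear ones, training has been analysed at vanishing rate [RG22], on data with higher-order structure [CBK+26], and in a mean-field limit [DBEM26]. The closest works are [SKHM23] and its extension to sparse data [KSHM24]. Their convergence theorems require $r\le1$. We are not aware of earlier results on the local minimizers of this model for $r>1$.

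**Energies of frames.** The weight-tied risk is a pair energy of $n$ lines in $\mathbb R^d$. Its quadratic term is the frame potential, whose local minimizers are all global [BF03]. Theorems 4.2 and 4.3 show how much of this survives the non-linearity. Equiangular tight frames attain the Welch bound [Wel74] and minimize such energies when they exist; see [CK07] for the general theory. Non-global minima of related energies have been observed numerically [BBC+09].

**Tools that we build on.** Combining a design with Hadamard matrices is the idea behind Steiner equiangular tight frames [GS70, FMT12] and their extensions [FJ19]. The frames we obtain are orthobiangular in the sense of [FJM18]. Our sparse projection comes from the boundary matrix of a simplex, as in [Kal83]. Averaging a second-order condition over random directions is used for low-rank semidefinite programs in [MMMO17]. The spectral gap in Appendix E plays the same role as in frame scaling [KLR19]. Our lower bound refines the trace inequality of [SKHM23]; related refinements of Welch bounds appear in [CGB+26].

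## 3 Preliminaries

**Notations.** The rows of $B$ are $b_1,\dots,b_n$ and the columns of $A$ are $a_1,\dots,a_n$. We write
$$G=BB^\top,\quad S=B^\top B,\quad Z=S-rI,\quad \mu=\max_{i\neq j}|G_{ij}|,\quad Q=\sum_{i\ne j}G_{ij}^4 .$$
Thus $\operatorname{Tr}Z=0$ and $\|G\|_F^2=nr+\|Z\|_F^2$. The encoder is a *tight frame* if $Z=0$. The symbol $\circ$ is the entrywise product, and $\operatorname{diag}(M)$ is the diagonal part of $M$.

Asymptotics are for $d\to\infty$, with $r=n/d$ in a compact subset of $(1,\infty)$. Constants $c,C>0$ depend only on this subset and on $\sigma$.

**Setup.** Let $\sigma$ be odd and square-integrable under the Gaussian measure, with normalized Hermite coefficients $c_k$. We assume throughout that $c_1\neq0$ and $c_3\ne0$. Put
$$g(t)=\sum_{k\ge3\text{ odd}}\frac{c_k^2}{c_1^2}\,t^k,\qquad f(t)=t+g(t),\qquad \psi(t)=t\,g(t),$$
$$\alpha=g(1),\qquad \gamma=c_3^2/c_1^2,\qquad \beta=(r+\alpha)^{-1}.$$
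The functions $f,g,\psi$ and their derivatives act on matrices entrywise. For $\sigma=\mathrm{sign}$, we have $f=\arcsin$, $\alpha=\pi/2-1$ and $\gamma=1/6$.

After $c_1$ is absorbed into $A$, Lemma 4.1 of [SKHM23] reads
$$\mathcal R(A,B)=1+\tfrac1d\big(\operatorname{Tr}[A^\top A f(G)]-2\operatorname{Tr}[BA]\big).\tag{3.1}$$
Their Proposition 4.3 gives $\mathcal R\ge\mathrm{LB}(r):=\alpha/(r+\alpha)$. We define the *excess* $\mathcal E$ by
$$\mathcal R(A,B)=\mathrm{LB}(r)+\frac{\kappa}{d}\,\mathcal E(A,B),\qquad \kappa:=\frac{\gamma\,(r-1)^2}{(r+\alpha)^2}.$$
An autoencoder is *weight-tied* if $A$ is a scalar multiple of $B^\top$.

## 4 Main Results

### 4.1 Fundamental Limits: The Second-order Term

**Theorem 4.1.** *We have $\inf_{A,B}\mathcal E(A,B)=1+o(1)$. The same holds for the infimum over weight-tied autoencoders.*

*Proof sketch.* The cubic term of (3.1) is the squared norm of a matrix of rank at most $n$. Both its trace and one of its diagonal coefficients are determined by $\operatorname{Tr}[BA]$, which gives the lower bound. For the upper bound, a design yields tight frames in which almost all inner products have the same magnitude. A random correction then adjusts $n$ and $d$. See Appendix B. ∎

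### 4.2 Local Minimizers Fill a Window of Order $1/d$

**Theorem 4.2.** *Assume that $\sigma=\mathrm{sign}$ or that $f''(1)<\infty$. Then every local minimizer of the weight-tied risk satisfies*
$$\mathcal E\le3+o(1),\qquad \|B^\top B-rI\|_F=o(1),\qquad \mu\le Cd^{-1/4}.$$

The condition $f''(1)<\infty$ covers, for example, $\tanh$ and polynomials.

*Proof sketch.* Rank-one perturbations built from $\ker B^\top$ show that $Z$ and the matrix of Lagrange multipliers, restricted to that kernel, are positive semidefinite up to $O(1/d)$. A diagonal identity turns this into a bound for every row. The trace of the Hessian over all perturbations with columns in the kernel then gives $Q\le3(r-1)^2+o(1)$. See Appendix C. ∎

The next result shows that neither the order $1/d$ nor the constant 3 can be improved.

**Theorem 4.3.** *For every rational $r>1$ there is $\lambda>1$ such that, for infinitely many $d$, the risk $\mathcal R$ has a local minimizer with $\mathcal E=\lambda+o(1)$. This minimizer is weight-tied and has $\operatorname{rank}B=d$. From an open set of initializations around it, weight-tied gradient flow never reaches a smaller risk.*

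*Moreover, for any $\lambda_0\in(1,3)$ and $\epsilon>0$, one can take $|\lambda-\lambda_0|\le\epsilon$ whenever $r$ is a sufficiently large prime.*

*Proof sketch.* We use tight frames whose inner products are $\pm w$ on a fraction $1/\lambda$ of the pairs, and zero elsewhere. Consider a perturbation $\Delta$ of $G$ that preserves tightness. The risk grows at least by a multiple of $3\|\Delta_{\rm adj}\|_F^2-\|\Delta\|_F^2$, where $\Delta_{\rm adj}$ keeps the entries at which $G_{ij}=\pm w$. We choose the design so that this form is positive definite. See Appendix D. ∎

### 4.3 Gradient Descent Stalls at the Top of the Window

We consider the algorithm of [SKHM23, Theorem 4.6]. The matrix $B_0$ is a Gaussian matrix with normalized rows, and
$$A_t=B_t^\top f(G_t)^{-1},\qquad B_{t+1}=\operatorname{proj}(B_t-\eta\nabla_t),\qquad\eta=\Theta(d^{-1/2}).\tag{4.1}$$
Here $\nabla_t$ is the gradient of $B\mapsto d\,\mathcal R(A_t,B)$ on the product of unit spheres, and $\operatorname{proj}$ normalizes the rows. The elapsed time is $T=\eta t$.

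**Theorem 4.4.** *Let $T_{\max}=o(d)$. With probability $1-o(1)$, uniformly in $t$,*
$$\mathcal E(A_t,B_t)\ge3-o(1)\quad\text{for }T\le T_{\max},$$
$$\mathcal E(A_t,B_t)=3+o(1)\quad\text{for }3\log^2d\le T\le T_{\max}.$$

In words, the algorithm reaches $\mathrm{LB}(r)+O(1/d)$ quickly, but after $o(d^{3/2})$ steps its excess is still three times the optimal one.

For $r<1$, the matrix $G_t$ is within $C(1-c)^T$ of the optimum. No such bound holds for $r>1$. At $T\approx3\log^2d$ it would make the distance superpolynomially small and force $\mathcal E=1+o(1)$.

*Proof sketch.* Up to time $3\log^2d$, the matrix $G_t$ follows a recursion that changes only its eigenvalues. It approaches $rP$, where $P$ is a uniformly random projection. At that point $d\,\mathcal R$ is within $O(1)$ of its minimum, so in a further time $T$ the iterates move by $O(\sqrt T)$. Lowering the kurtosis requires a displacement of order $\sqrt d$. See Appendix E. ∎

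## 5 Discussion

**Size of the effect.** To leading order, Theorems 4.2 and 4.4 support the expectation of [SKHM23] and agree with their simulations. For the sign activation at $r=2$, we have $\mathrm{LB}\approx0.222$ and $\kappa\approx0.025$. What changes above rate one is that near-optimal risk no longer identifies the optimal features.

**The role of oddness.** Without oddness, the loss can be of constant order even for $r<1$. Take $f(t)=t+\alpha t^4$ with $\alpha>1$, which the statement of [SKHM23, Theorem 4.6] allows. Orthonormal rows give risk $1-r/(1+\alpha)$. For even $n$, the rows $\pm e_j$ with decoder columns $\pm e_j/2$ give $1-r/2$, by (3.1). So the limit $G=I$ in that theorem need not be globally optimal for non-odd activations.

**What remains open.** Theorem 4.2 covers only the weight-tied landscape. Its constant 3 is optimal uniformly in $r$, but a smaller one may hold at a given rate. We also do not know where (4.1) ends after times much longer than $d$.

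## A Expansions of the Population Risk

Substituting $A=\beta B^\top$ in (3.1) gives
$$\kappa\,\mathcal E(\beta B^\top,B)=\beta^2\Big(\|Z\|_F^2+\sum_{i\ne j}\psi(G_{ij})\Big)\le\beta^2\big(\|Z\|_F^2+(\gamma+\alpha\mu^2)Q\big).\tag{A.1}$$

If $F=f(G)$ is positive definite, the optimal decoder is $B^\top F^{-1}$. For this decoder,
$$\kappa\mathcal E=L(G)+n\beta,\qquad L(G):=-\operatorname{Tr}[GF^{-1}].$$

**Lemma A.1.** *Let $\|G\|_{op}\le K$ and $0\le b\le\alpha/2$. Suppose that $E:=g(G-I)-b(G-I)$ satisfies $\|E\|_{op}\le\alpha/4$. Put $\beta_b=((1+b)r+\alpha-b)^{-1}$. Then $F\succeq\frac\alpha4I$ and, with constants depending also on $K$,*
$$c\|Z\|_F^2-C\|E\|_F^2\le L(G)+n\beta_b-\beta_b^2\langle G,E\rangle\le C\|Z\|_F^2+C\|E\|_F^2 .$$

*Proof.* Write $F=F_0+E$ with $F_0=(1+b)G+(\alpha-b)I\succeq\frac\alpha2I$. The resolvent identity gives
$$L=-\operatorname{Tr}[GF_0^{-1}]+\langle GF_0^{-2},E\rangle+O(\|E\|_F^2).$$

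The first term is the sum of $-s/((1+b)s+\alpha-b)$ over the eigenvalues $s$ of $S$. This function is smooth and strongly convex on $[0,K]$, and the eigenvalues have mean $r$. So the first term exceeds $-n\beta_b$ by $\Theta(\|Z\|_F^2)$.

Next, $GF_0^{-2}=B((1+b)S+(\alpha-b)I)^{-2}B^\top$ is within $C\|Z\|_F$ of $\beta_b^2G$ in Frobenius norm. Young's inequality absorbs the resulting error $C\|Z\|_F\|E\|_F$. ∎

## B The Second-order Term (Theorem 4.1)

### B.1 Lower Bound

Let $\tau=\operatorname{Tr}[BA]$. Then $\operatorname{Tr}[A^\top AG]=\|AB\|_F^2\ge\tau^2/d$. For $k=2m-1\ge3$, we have
$$\operatorname{Tr}[A^\top A\,G^{\circ k}]=\|T_k\|_F^2,\qquad T_k=\sum_i\big(a_i\otimes b_i^{\otimes(m-1)}\big)\big(b_i^{\otimes m}\big)^\top.$$
The matrix $T_k$ has trace $\tau$ and rank at most $n$, so $\|T_k\|_F^2\ge\tau^2/n$.

For $k=3$, let $e=\operatorname{vec}(I_d)/\sqrt d$, so that $e^\top T_3e=\tau/d$. Let $\Pi$ project onto the span of the vectors $b_i\otimes b_i$, and put $M=\Pi+(r-1)ee^\top\Pi$. Since $T_3\Pi=T_3$,
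$$\langle T_3,M\rangle=\frac\tau n\big(n+r(r-1)\big),\qquad\|M\|_F^2\le n+r^2-1.$$
Expanding $\|T_3-\frac\tau nM\|_F^2\ge0$ gives $\|T_3\|_F^2\ge(\tau/n)^2\,(n+(r-1)^2)$.

Summing over $k$, we obtain $\operatorname{Tr}[A^\top Af(G)]\ge(\tau/n)^2\,(n/\beta+\gamma(r-1)^2)$. Inserting this in (3.1) and minimizing over $\tau$ yields
$$\mathcal E\ge\big(1+\beta\gamma(r-1)^2/n\big)^{-1}.$$

### B.2 Encoders from Designs

**The seed.** Let $r=N/k$ with integers $N>k\ge1$, and let $u=\binom Nk$. Let $\partial_k$ be the signed boundary matrix from $k$-subsets of $[N]$ to $(k-1)$-subsets. The standard identities
$$\partial_k\partial_{k+1}=0,\qquad \partial_k^\top\partial_k+\partial_{k+1}\partial_{k+1}^\top=NI$$
show that $P_0=\partial_k^\top\partial_k/N$ is a $u\times u$ projection with diagonal entries $1/r$.

Off the diagonal, $P_0$ equals $\pm1/N$ on the edges of the Johnson graph $H$, and zero elsewhere. This graph joins two sets that share $k-1$ elements, and has degree $k(N-k)$. For $k=1$, it is complete and $P_0=\mathbf 1\mathbf 1^\top/N$.

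**Designs.** A *design* is a family of edge-disjoint copies of $H$, called blocks, on $v$ points. We require every point to lie in exactly $h$ blocks, where $h$ is the order of a Hadamard matrix. Two points are *adjacent* if they are joined by an edge of some block. Let
$$\lambda=\frac{v}{h\,k(N-k)}$$
be the inverse density of this adjacency relation.

Index the coordinates by the $n=vh$ incident pairs (point, block). Let $\tilde P$ be the direct sum of one copy of $P_0$ per block. Let $U$ be the direct sum of one orthogonal matrix with entries $\pm h^{-1/2}$ per point. Put
$$P=U\tilde PU^\top,\qquad G=rP.$$

Consider the $h\times h$ submatrix of $\tilde P$ for two points $p,q$. It equals $I/r$ if $p=q$. It has a single non-zero entry $\pm1/N$ if $p,q$ are adjacent, and it vanishes otherwise.

Hence $G$ has unit diagonal. Its other entries are $\pm w$, with $w=1/(kh)$, between adjacent points, and zero elsewhere. So $G$ is the Gram matrix of a tight frame in dimension $d=n/r$. Since $\sum_{i\neq j}G_{ij}^2=n(r-1)$,
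$$Q=w^2n(r-1)=\lambda(r-1)^2.\tag{B.1}$$

**Complete designs.** Wilson's theorem [Wil76] states that $K_v$ decomposes into copies of a fixed graph $H$ for all large $v$ such that $|E(H)|$ divides $\binom v2$ and the gcd of the degrees of $H$ divides $v-1$.

Take $h=q+1$ for a large prime $q\equiv-1\pmod{4u}$. Then $h$ is a Hadamard order [Pal33]. The number $v=hk(N-k)+1$ meets Wilson's conditions, because $u$ divides $h$.

This gives a *complete design*, in which all distinct points are adjacent and $\lambda=v/(v-1)$. By the prime number theorem in arithmetic progressions, the ratio of consecutive sizes $n$ tends to 1.

### B.3 Achievability for All Sizes

Passing to subsequences, assume that $r\to r_\infty$. Fix a small $\delta>0$ and a rational $r_0\in(r_\infty,r_\infty+\delta)$.

Take the largest of the above complete designs for $r_0$ whose size $n_0$ is at most $n$. Let $P$ be its projection, of rank $d_0$. For large $d$, both $m=n-n_0$ and $s=d-d_0$ lie in $[0,\delta n]$.

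Let $V$ consist of $m$ uniformly random orthonormal vectors in the range of $P$. Let $\Pi$ be a uniformly random rank-$s$ projection inside the kernel of $P$. With $\rho=d/n$, put
$$P'=\begin{pmatrix}P-\rho VV^\top+\Pi&\sqrt{\rho(1-\rho)}\,V\\ \sqrt{\rho(1-\rho)}\,V^\top&\rho I_m\end{pmatrix}.$$
This is the sum of three mutually orthogonal projections: $P-VV^\top$, $\Pi$, and the projection onto the columns of $\binom{\sqrt{1-\rho}\,V}{\sqrt\rho\, I_m}$. So it is a projection of rank $d$.

The mean of its upper-left block is $(1+O(\delta))P+O(\delta)I$, with scalar coefficients. This mean has constant diagonal, which equals $\rho$ because $\operatorname{Tr}P'=\rho n$.

On a unit vector, the quadratic form of a random rank-$s$ projection in dimension $D$ has law $\mathrm{Beta}(s/2,(D-s)/2)$. Its second and fourth central moments are $O(s/D^2)$ and $O(s^2/D^4)$. By polarization, the centered entries of $\Pi$ and $VV^\top$ have second moments $O(\delta/n)$ and fourth moments $O(\delta^2/n^2)$. The entries of $V$ have fourth moments $O(n^{-2})$. Therefore some realization satisfies
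$$\sum_i(P'_{ii}-\rho)^2+\sum_{i\ne j}(P'-P\oplus0)_{ij}^4\le C\delta .$$

Let $G$ be $P'$ rescaled to unit diagonal. It has rank $d$, and $\|G-rP'\|_F\le C\sqrt\delta$. The Hoffman–Wielandt inequality gives $\|Z\|_F^2\le C\delta$. The triangle inequality in $\ell^4$ and (B.1) give
$$Q\le(r-1)^2+C\delta^{1/4}+o(1),\qquad\mu\le C\delta^{1/4}+o(1).$$
Applying (A.1) and letting $\delta\to0$ proves Theorem 4.1. ∎

## C Upper Bound for Local Minimizers (Theorem 4.2)

At a weight-tied local minimizer, the scalar multiplying $B^\top$ is optimal and non-zero. So $B$ locally minimizes $\sum_{i\ne j}\Psi(G_{ij})$, where $\Psi(t)=tf(t)=t^2+\psi(t)$.

**Step 1: moving one row.** For the sign activation, no two rows are collinear. Otherwise, rotate one of them by the angles $\pm s$. Each collinear term changes by $-|s|+O(s^2)$ and the other terms are smooth, so one of the two rotations lowers the objective. The objective is therefore $C^2$ near $B$ under either assumption.

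Rotate $b_i$ towards a uniformly random orthogonal direction. The averaged second-order condition is
$$\sum_{j\ne i}G_{ij}\Psi'(G_{ij})\le\frac1{d-1}\sum_{j\ne i}(1-G_{ij}^2)\Psi''(G_{ij}).$$
Under either assumption, $(1-t^2)\Psi''(t)\le C(1+t\Psi'(t))$. So the left side is at most $C$ for large $d$. For the sign, this also forces $\mu\le1-c$. In both cases,
$$\sum_jG_{ij}^2\le C,\qquad|\psi'(G_{ij})|\le C|G_{ij}|^3,\qquad0\le\psi''(G_{ij})\le CG_{ij}^2\quad(i\ne j).\tag{C.1}$$

**Step 2: optimality conditions.** Define
$$Y=\tfrac12\psi'(G-I),\qquad\nu_i=(YG)_{ii}\ge2\gamma\sum_{j\ne i}G_{ij}^4.$$
Let $W$ agree with $Y$ off the diagonal, and put $W_{ii}=-b_i^\top Zb_i-\nu_i$. By (C.1), $|W_{ij}|\le CG_{ij}^2$ for all $i,j$.

Stationarity says that row $i$ of $(G+Y)B$ is parallel to $b_i$. Equivalently,
$$WB=-BZ.\tag{C.2}$$

Let the rows of $V$ be orthogonal to the corresponding rows of $B$, and put $\Delta=VB^\top+BV^\top$. Along $\operatorname{proj}(B+sV)$, the coefficient of $s^2$ in the objective is
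$$2\langle G+W-rI,VV^\top\rangle+\|\Delta\|_F^2+\frac12\sum_{i\ne j}\psi''(G_{ij})\Delta_{ij}^2\ \ge0.\tag{C.3}$$

**Step 3: rank-one perturbations.** Take unit vectors $u\in\ker B^\top$ and $v\in\mathbb R^d$. Put $y=Bv$, let $D$ be diagonal with entries $u_iy_i$, and choose $V=uv^\top-DB$. Then
$$VV^\top=uu^\top-u(Dy)^\top-(Dy)u^\top+DGD,\qquad\Delta=uy^\top+yu^\top-DG-GD.$$

Set $\xi=\sum_{i,j}u_i^2G_{ij}^2y_j^2$, which is at least $\|D\|_F^2$. By (C.1), the following are all $O(\xi)$:
$$u^\top(W-rI)Dy,\qquad\langle G+W-rI,DGD\rangle,\qquad\|DG\|_F^2,\qquad\sum_{i\ne j}\psi''(G_{ij})\Delta_{ij}^2.$$
Since $Gu=0$ and $u\perp y$, condition (C.3) becomes
$$u^\top Wu+v^\top Zv\ge2\sum_iu_i^2\,y_i(Gy)_i-C\xi.\tag{C.4}$$

Let $P$ project onto the column space of $B$, and let $P^\perp=I-P$. First average (C.4) over a uniform $v$. We have $\mathbb E\,v^\top Zv=0$, $\mathbb E\,y_i(Gy)_i\ge0$ and $\mathbb E\,\xi\le C/d$. Hence
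$$P^\perp WP^\perp\succeq-(C/d)I.\tag{C.5}$$

Next, let $d'=\operatorname{rank}B$. The definition of $W$ and (C.2) give
$$\operatorname{Tr}[P^\perp W]=-\|Z\|_F^2-\sum_i\nu_i+r(d-d')\le-\sum_i\nu_i\le-2\gamma Q,\tag{C.6}$$
where we used $\|Z\|_F^2\ge r^2(d-d')$.

Now let $v$ be a bottom eigenvector of $S$, and average (C.4) over a uniform $u$. Here $Gy$ is a non-negative multiple of $y$, $\|y\|^2\le r$, and $\mathbb E\,u_i^2\le1/(n-d)$. So again $\mathbb E\,\xi\le C/d$, and (C.6) yields
$$Z\succeq-(C/d)I.\tag{C.7}$$
In particular, $S$ is invertible.

**Step 4: a bound for every row.** By (C.2), $W=P^\perp WP^\perp-BZS^{-1}B^\top$. Comparing diagonal entries and using (C.5), we get
$$\nu_i+b_i^\top Z(I-S^{-1})b_i\le C/d.$$
By (C.7) and $r>1$, we have $Z(I-S^{-1})\succeq c|Z|-(C/d)I$. Hence $\nu_i\le C/d$ and $|W_{ii}|\le C/d$.

It follows that $\mu\le Cd^{-1/4}$ and $Q\le C$. Moreover, by (C.2),
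$$\|Z\|_F^2\le\|W\|_F^2\le C/d+C\mu^2Q=o(1).$$

**Step 5: the constant 3.** On the space $\{V:B^\top V=0\}$, the quadratic form in (C.3) equals
$$2\langle W,VV^\top\rangle+2\operatorname{Tr}[VZV^\top]+\frac12\sum_{i\ne j}\psi''(G_{ij})\Delta_{ij}^2 .$$
By Step 4, its operator norm is $o(1)$. It is non-negative on a subspace of codimension at most $n$, so its trace is at least $-o(n)$.

The trace is the mean of the form at $V=P^\perp\Xi$, with $\Xi$ a standard Gaussian matrix. For $i\neq j$,
$$\mathbb E\,\Delta_{ij}^2=P^\perp_{ii}+P^\perp_{jj}+2P^\perp_{ij}G_{ij}=2(1-1/r)+o(1).$$
Also, $\sum_{i\ne j}\psi''(G_{ij})=(12\gamma+o(1))\,n(r-1)$. Together with (C.6), this gives
$$-o(d)\le-4\gamma dQ+12\gamma d(r-1)^2.$$
Thus $Q\le3(r-1)^2+o(1)$, and (A.1) gives $\mathcal E\le3+o(1)$. ∎

## D Spurious Local Minimizers (Theorem 4.3)

### D.1 A Criterion for Stability

Call a design *$\theta$-spread* if the following holds for all blocks $\ell,\ell'$, possibly equal. Every matrix $X$ indexed by $\ell\times\ell'$ with
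$$X=P_0X(I-P_0)+(I-P_0)XP_0\tag{D.1}$$
satisfies
$$\sum_{p,q\text{ adjacent}}X_{pq}^2\ge\theta\|X\|_F^2 .$$

Let $m\ge u$ be a power of two. The *$m$-fold blow-up* of a design replaces each point $p$ by $\{p\}\times\mathbb F_m$. Fix distinct $\xi_1,\dots,\xi_u\in\mathbb F_m$. Each block $(p_l)_{l\le u}$ is replaced by the $m^2$ blocks $((p_l,x+y\xi_l))_{l\le u}$, with $x,y\in\mathbb F_m$.

The result is a design with $hm$ blocks through each point, and $hm$ is again a Hadamard order. Two of its points are adjacent exactly when the underlying points are. So blowing up preserves $\lambda$ and $\theta$, while $d\to\infty$ and $w\to0$.

**Lemma D.1.** *Fix a $\theta$-spread design with $\theta>1/3$. For all large $m$, the Gram matrix $G$ of its blow-up is a strict local minimizer of $L$ among Gram matrices of $n\times d$ encoders. The optimal decoder at $G$ is weight-tied, and $\mathcal E=\lambda+o(1)$.*

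*Proof.* Put $b=g(w)/w$ and $a=\psi'(w)/(2w)$. Both are $\Theta(w^2)$, and $a\ge b$.

The matrix $E$ of Lemma A.1 vanishes at $G$. So the optimal decoder is $\beta_bB^\top$, and $L(G)=-n\beta_b$. By (B.1),
$$\kappa\mathcal E=n(\beta-\beta_b)=nb(r-1)\beta\beta_b=(\lambda+o(1))\kappa .$$

Now fix $m$. Consider another encoder $B'$ with Gram matrix $G'=G+\Delta$, where $\Delta\to0$, and let $Z'$ and $E'$ be its associated matrices. All norms below are Frobenius norms.

Since $|g'(t)-b|\le Cw^2$ for $|t|\le2w$, we have $\|E'\|\le Cw^2\|\Delta\|$. Lemma A.1 gives
$$L(G')-L(G)\ge c\|Z'\|^2+\beta_b^2\langle G',E'\rangle-Cw^4\|\Delta\|^2.\tag{D.2}$$

The function $\chi(t)=\psi(t)-at^2$ is stationary at $0$ and at $\pm w$, and $\chi''(0)=-2a$. All monomials of $\psi$ have degree at least four, so $\psi''(w)\ge3\psi'(w)/w$. Hence $\chi''(\pm w)\ge4a$.

Let $\Delta_{\rm adj}$ keep the entries of $\Delta$ between adjacent points. Then
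$$\begin{aligned}\langle G',E'\rangle&=\sum_{i\ne j}\big(\chi(G'_{ij})-\chi(G_{ij})\big)+(a-b)\|Z'\|^2\\&\ge a\big(3\|\Delta_{\rm adj}\|^2-\|\Delta\|^2\big)-o(\|\Delta\|^2).\end{aligned}\tag{D.3}$$

Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1=P\Delta P^\perp+P^\perp\Delta P$. The identity
$$B'Z'B'^\top=G'^2-rG'=r(P\Delta P-P^\perp\Delta P^\perp)+\Delta^2$$
gives $\|\Delta_2\|\le2\|Z'\|+\|\Delta\|^2$.

Conjugation by $U$ preserves the norm of the submatrix belonging to each pair of points. In $U^\top\Delta_1U$, the submatrix belonging to each pair of blocks satisfies (D.1). Hence $\|(\Delta_1)_{\rm adj}\|^2\ge\theta\|\Delta_1\|^2$.

By (D.2) and (D.3), up to $o(\|\Delta\|^2)$ the difference $L(G')-L(G)$ is at least
$$c\|\Delta_2\|^2+\beta_b^2a\Big((3\theta-1)\|\Delta_1\|^2-6\|\Delta_1\|\|\Delta_2\|-\|\Delta_2\|^2\Big)-Cw^4\|\Delta\|^2 .$$
Since $a=\Theta(w^2)$, this form is positive definite when $w$ is small. ∎

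### D.2 Two Families of Spread Designs

**Every rational rate.** Write $r=N/k$ with $N\ge20$, and fix a complete design. Then $\lambda=v/(v-1)>1$.

The non-adjacent pairs in $\ell\times\ell'$ are the pairs $(p,p)$ with $p\in\ell\cap\ell'$. Take a matrix supported on these pairs, with entries $x_p$. Its projection onto the space (D.1) has squared norm
$$\frac2r\Big(1-\frac1r\Big)\|x\|^2-2\sum_{p\ne q}x_px_qP^{\ell}_{pq}P^{\ell'}_{pq},$$
where $P^\ell$ is the copy of $P_0$ on $\ell$.

If $\ell\ne\ell'$, the last sum vanishes because the blocks are edge-disjoint. If $\ell=\ell'$, it equals $N^{-2}x^\top A_Hx$, where $A_H$ is the adjacency matrix of $H$. The matrix $A_H+kI$ is the Gram matrix of the unsigned version of $\partial_k$, so the sum is at least $-\|x\|^2/N$.

In both cases the squared norm is at most $(\frac12+\frac2N)\|x\|^2\le\frac35\|x\|^2$. By duality, any $X$ satisfying (D.1) has at most $3/5$ of its squared norm on non-adjacent pairs. So the design is $\frac25$-spread.

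**Large prime rates.** Let $r$ be prime and $k=1$. Choose a Paley order $h$ with $h/r\to1/\lambda_0$ as $r\to\infty$. Choose a uniformly random set $\mathcal D$ of $h$ directions in the plane $\mathbb F_r^2$. The blocks are all lines with direction in $\mathcal D$. Then
$$\lambda=\frac{r^2}{h(r-1)}\to\lambda_0.$$

Here (D.1) means that $X_{pq}=x_p+y_q$ with $x,y\perp\mathbf 1$. Thus $\|X\|_F^2=r(\|x\|^2+\|y\|^2)$.

Let $M$ be the adjacency matrix between $\ell$ and $\ell'$. Each of its rows and columns has at least $h-1$ ones, so
$$\sum_{p,q}M_{pq}X_{pq}^2\ge(h-1)(\|x\|^2+\|y\|^2)+2x^\top My.\tag{D.4}$$

If $\ell=\ell'$, then $M=\mathbf 1\mathbf 1^\top-I$. Otherwise, we change affine coordinates.

- Two parallel lines become $\{(0,s)\}$ and $\{(1,t)\}$. The direction joining two of their points is given by $t-s$.
- Two crossing lines become the axes. Away from their intersection, the direction joining $(s,0)$ and $(0,t)$ is given by $t/s$.

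Thus, up to one row and one column, $M$ is a convolution matrix on an abelian group. Each non-trivial eigenvalue is the sum over $\mathcal D$ of a fixed function of the direction, which has modulus at most one and total sum zero.

We apply Hoeffding's inequality for sampling without replacement [Hoe63], with a union bound over all pairs of lines and all characters. It gives a set $\mathcal D$ for which all these eigenvalues are $O(\sqrt{r\log r})$. The exceptional row and column contribute $O(\sqrt r)$ to the operator norm.

Hence $|x^\top My|\le o(r)\|x\|\|y\|$. By (D.4), the design is $(1/\lambda_0-o(1))$-spread, and $1/\lambda_0>1/3$.

*Proof of Theorem 4.3.* Apply Lemma D.1 to either family. Near the resulting point, $\mathcal R(A',B')\ge1+L(G')/d$, with equality at the point itself. So it is a local minimizer of $\mathcal R$.

For the same reason, $G$ is a strict local minimizer of the weight-tied risk with its scalar optimized. This risk does not increase along the gradient flow. A trajectory started close enough to $G$ therefore cannot cross a small sphere around $G$, and its risk stays at least that of $G$. ∎

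## E The Plateau of Projected Gradient Descent (Theorem 4.4)

Let $K$ be a large constant, and let $\mu_0$ be a small constant chosen after $K$. Let $\mathcal N$ be the set of correlation matrices with $\|G\|_{op}\le K$ and $\mu\le\mu_0$. Define $\mathcal N'$ in the same way with $2K$ and $2\mu_0$.

On the convex set $\mathcal N'$, bounding row sums gives $\|g(G-I)\|_{op}\le\alpha\mu\|G\|_{op}\le\alpha/4$. Write $Q_6=\sum_{i\ne j}G_{ij}^6$. For encoders with $G\in\mathcal N'$ and the optimal decoder, Lemma A.1 with $b=0$ gives
$$c\|Z\|_F^2-CQ_6\le\kappa\mathcal E-\beta^2\gamma Q\le C\|Z\|_F^2+CQ_6 .\tag{E.1}$$
The constants do not depend on $\mu_0$.

### E.1 One Step

Put $M=F^{-1}GF^{-1}$. The derivative of $L$ along matrices with zero diagonal is
$$\Gamma=-F^{-1}+M+M\circ g'(G-I).$$
Since $A_t$ is optimal, the gradient in (4.1) is $\nabla=2(\Gamma-\operatorname{diag}(\Gamma G))B$.

Let $h(x)=\alpha/(x+\alpha)^2$ and $\varphi(x)=xh(x)$. These two functions act on matrices spectrally. If $g(G-I)$ and $g'(G-I)$ are dropped, then $\Gamma$ becomes $-h(G)$. Hence, on $\mathcal N$,
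$$\nabla=-2\big(h(G)-\operatorname{diag}\varphi(G)+R\big)B,\tag{E.2}$$
where
$$\|R\|_{op}\le C\max_i\Big(\sum_{j\ne i}G_{ij}^4\Big)^{1/2},\qquad\|R\|_F\le C\mu^2\sqrt n.\tag{E.3}$$
The first bound follows by applying Cauchy–Schwarz to the row sums of $g(G-I)$ and $M\circ g'(G-I)$. The second follows from $|g(t)|\le C|t|^3$ and $|g'(t)|\le Ct^2$ for $|t|\le1/2$.

**Lemma E.1.** *If $G_t\in\mathcal N$ and $d$ is large, then $G_{t+1}\in\mathcal N'$, and*
$$\|G_{t+1}-G_t\|_F\le C\eta\|\nabla_t\|_F,\qquad L(G_{t+1})\le L(G_t)-\tfrac\eta2\|\nabla_t\|_F^2 .$$

*Proof.* The rows of $\nabla_t$ are orthogonal to the corresponding rows of $B_t$, and $\|\nabla_t\|_{op}\le C$. So $B_{t+1}=B_t-\eta\nabla_t+N_t$, where $\|N_t\|_{op}\le C\eta^2$ and the row norms of $N_t$ sum to at most $\eta^2\|\nabla_t\|_F^2$. This gives the first two claims.

Since $\|\Gamma\|_{op}\le C$, it also gives
$$\langle\Gamma,G_{t+1}-G_t\rangle\le-(\eta-C\eta^2)\|\nabla_t\|_F^2 .$$
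On $\mathcal N'$, the second derivative of $L$ in a direction $\Delta$ is at most $C\|\Delta\|_F^2$. Indeed, $G$ and $F^{-1}$ are bounded in operator norm, and $g'$ and $g''$ are bounded on $[-\frac12,\frac12]$. Taylor's formula concludes the proof. ∎

### E.2 A Reference Trajectory

Put $\varepsilon=d^{-2/5}$. Let $\Xi$ be the Gaussian matrix used at initialization, and let $P$ project onto its column space. Define
$$\hat G_0=\frac{n\,\Xi\Xi^\top}{\|\Xi\|_F^2},\qquad\hat G_{t+1}=\hat G_t+4\eta\big(\varphi(\hat G_t)-\bar h_t\hat G_t\big),\qquad\bar h_t=\tfrac1n\operatorname{Tr}\varphi(\hat G_t).$$

The statements in this subsection hold with probability $1-o(1)$, and we condition on them afterwards.

The singular values of $\Xi$ lie between $\sqrt n-\sqrt d-o(\sqrt d)$ and $\sqrt n+\sqrt d+o(\sqrt d)$ [DS01]. So the non-zero eigenvalues of $\hat G_0$ lie in $[c,K-1]$, for a suitable $K$. Concentration of the row norms gives $\|G_0-\hat G_0\|_{op}\le\varepsilon$.

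The recursion preserves the eigenvectors and the trace, and applies an increasing map to the eigenvalues. The number $\bar h_t$ is a weighted average of the decreasing function $h$ over the non-zero eigenvalues. So the extreme non-zero eigenvalues $x_{\min}$ and $x_{\max}$ move inwards.

In one step, $\log(x_{\max}/x_{\min})$ drops by at least $c\eta(h(x_{\min})-h(x_{\max}))$. This is at least $c'\eta\log(x_{\max}/x_{\min})$. Since the non-zero eigenvalues have mean $r$,
$$z_t:=\|\hat G_t-rP\|_{op}\le Ce^{-cT}.$$

The eigenvectors are Haar distributed and independent of the eigenvalues. A $C$-Lipschitz function of a Haar rotation deviates from its mean by $\varepsilon$ with probability at most $2e^{-cn\varepsilon^2}$ [Ver18, Theorem 5.2.7]. Thus, for all $T\le3\log^2d$, the entries of $\hat G_t$, $\varphi(\hat G_t)$ and $P$ are within $\varepsilon$ of those of $I$, $\bar h_tI$ and $I/r$, respectively.

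Finally, by rotational invariance, the off-diagonal part of row $i$ of $P$ is $(P_{ii}-P_{ii}^2)^{1/2}$ times a uniform unit vector. Represent that vector as a normalized Gaussian. The law of large numbers, with failure probability $O(n^{-2})$ per row at any fixed tolerance, gives
$$\sum_{i\ne j}(rP_{ij})^4=3(r-1)^2+o(1),\qquad\sum_{i\ne j}P_{ij}^6\le\frac Cn,\tag{E.4}$$
$$\#\{j\ne i:P_{ij}^2\ge c/n\}\ge3n/4\quad\text{for all }i.\tag{E.5}$$

### E.3 Tracking the Iterates

**Lemma E.2.** *For $T\le3\log^2d$, we have $\delta_t:=\|G_t-\hat G_t\|_{op}\le d^{-1/3}$.*

*Proof.* We argue by induction, with all errors in operator norm. While the bound holds, we have $G_t\in\mathcal N$ and $\delta_t^2\le\varepsilon$. So (E.3) gives $R=O(\varepsilon+\delta_t^2)=O(\varepsilon)$. With $D=\operatorname{diag}\varphi(G_t)$, (E.2) yields
$$G_{t+1}=G_t+\eta\big(4\varphi(G_t)-2DG_t-2G_tD\big)+O(\eta\varepsilon).$$

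Put $\Delta_t=G_t-\hat G_t$, $Y_t=P\Delta_tP$ and $e_t=\varepsilon+z_t\delta_t$. The matrix $G_t$ has rank at most $d$, and $PG_tP\succeq cP$. Its Schur complement therefore vanishes, which gives $P^\perp\Delta_tP^\perp=O(\delta_t^2)$.

With $a=-rh'(r)>0$, the derivative of the matrix function $\varphi$ at $rP$ is
$$\Delta\mapsto h(r)\Delta-aP\Delta P+(h(0)-h(r))P^\perp\Delta P^\perp.$$
Its second derivative is bounded on bounded sets of positive semidefinite matrices, because $\varphi$ is rational with its only pole at $-\alpha$. Hence
$$\varphi(G_t)=\varphi(\hat G_t)+h(r)\Delta_t-aY_t+O(e_t).$$

Since $\operatorname{diag}\Delta_t=O(\varepsilon)$, we get $D=\bar h_tI-a\operatorname{diag}Y_t+O(e_t)$. Also, $\bar h_t=h(r)+O(z_t)$. Subtracting the two recursions gives
$$\Delta_{t+1}=\Delta_t-4a\eta Y_t+2ar\eta\big(\operatorname{diag}(Y_t)P+P\operatorname{diag}(Y_t)\big)+O(\eta e_t),$$
and therefore
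$$Y_{t+1}=(1-4a\eta)Y_t+4a\eta\,rP\operatorname{diag}(Y_t)P+O(\eta e_t).$$

We have $|(Y_t)_{ii}|\le P_{ii}\|Y_t\|_{op}$ and $rP_{ii}\le1+r\varepsilon$. So
$$\|Y_{t+1}\|_{op}\le\|Y_t\|_{op}+C\eta e_t,\qquad\delta_{t+1}\le\delta_t+C\eta(\|Y_t\|_{op}+e_t).$$
Summing both inequalities,
$$\delta_t\le C(1+T)^2\Big(\varepsilon+\eta\sum_{s<t}z_s\delta_s\Big).$$
Since $\eta\sum_s(1+\eta s)^2z_s\le C$, Gronwall's inequality gives $\delta_t\le C(1+T)^2\varepsilon=o(d^{-1/3})$. This closes the induction. ∎

### E.4 Reaching the Plateau

**Lemma E.3.** *There is $t_1$ with $\eta t_1\le3\log^2d$ such that $\mathcal E(A_{t_1},B_{t_1})=3+o(1)$ and $\|G_{t_1}-rP\|_F=o(\sqrt d)$.*

*Proof.* Consider the times $\log^2d\le T\le3\log^2d$. By Lemma E.2, $\|G_t-rP\|_{op}\le2d^{-1/3}$. The fourth powers of the entries of $G_t-rP$ therefore sum to at most $16nd^{-4/3}=o(1)$. By (E.3) and (E.4),
$$Q=3(r-1)^2+o(1),\qquad Q_6=o(1),\qquad\|R\|_F=o(1).\tag{E.6}$$

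We claim that, at these times,
$$\|\nabla\|_F\ge c\|Z\|_F-o(1).\tag{E.7}$$

Let $X$ be the traceless part of $h(S)$. Since $|h'|\ge c$ on $[0,K]$, we have $\|X\|_F\ge c\|Z\|_F$. Apart from the term with $R$, row $i$ of $-\nabla/2$ is $(I-b_ib_i^\top)Xb_i$. The squared norms of these rows sum to
$$\operatorname{Tr}[SX^2]-\sum_i\langle X,b_ib_i^\top-I/d\rangle^2\ge\Big(r-o(1)-\lambda_{\max}\big(G\circ G-\mathbf 1\mathbf 1^\top/d\big)\Big)\|X\|_F^2 .$$

The operator norm is submultiplicative under $\circ$. So we may replace $G\circ G$ by $r^2P\circ P$ at a cost of $o(1)$. Write $x=x_\parallel+x_\perp$ relative to $\mathbf 1$. Then
$$x^\top(P\circ P)x=\sum_iP_{ii}x_i^2-\frac12\sum_{i,j}P_{ij}^2(x_i-x_j)^2\le\Big(\frac1r+\varepsilon\Big)\|x\|^2-c\|x_\perp\|^2 .$$
The inequality uses (E.5): a graph whose complement has degrees at most $n/4$ has Laplacian at least $n/2$ on $\mathbf 1^\perp$. Since $(\mathbf 1^\top x)^2/d=r\|x_\parallel\|^2$, the largest eigenvalue above is at most $r-c$. This proves (E.7).

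By (E.1), (E.6) and (E.7), we have $\|\nabla\|_F^2\ge c\,\mathcal E-C$. Initially $\mathcal E\le Cd$, so Lemma E.1 gives $\mathcal E\le C$ by time $2\log^2d$.

Since $\mathcal E\ge0$, the same lemma gives a time $\eta t_1\in[2\log^2d,3\log^2d]$ with $\|\nabla_{t_1}\|_F^2\le C/\log^2d$. At that time $\|Z\|_F=o(1)$ by (E.7). Then (E.1) and (E.6) give $\mathcal E=3+o(1)$. ∎

### E.5 Staying on the Plateau

For $t\le t_1$, Lemmas E.1–E.3 give $\mathcal E\ge3-o(1)$.

Now let $t>t_1$ with $\eta t\le T_{\max}$, and assume that $G_s\in\mathcal N$ for all $s<t$. By Lemma E.1, we have $G_t\in\mathcal N'$, $\mathcal E(A_t,B_t)\le3+o(1)$, and $\eta\sum_{t_1\le s<t}\|\nabla_s\|_F^2\le C$. Cauchy–Schwarz then gives
$$\|G_t-rP\|_F\le o(\sqrt d)+C\sqrt{T_{\max}}=o(\sqrt d).$$

For $i\ne j$, write $p_{ij}=rP_{ij}$ and $x_{ij}=(G_t)_{ij}-p_{ij}$. Put $J=\sum_{i\ne j}x_{ij}^4$. For real $p$ and $x$,
$$(p+x)^4=p^4+4p^3x+\tfrac13x^4+\tfrac23x^2(3p+x)^2.$$
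By (E.4) and Cauchy–Schwarz, $\sum_{i\ne j}|p_{ij}^3x_{ij}|\le Cn^{-1/2}\cdot o(\sqrt d)=o(1)$. Hence
$$Q\ge3(r-1)^2+J/3-o(1),\qquad Q_6\le C\mu_0^2J+o(1).$$

For $\mu_0$ small enough, (E.1) now yields
$$3+o(1)\ge\mathcal E(A_t,B_t)\ge3+c\big(\|Z\|_F^2+J\big)-o(1).$$
So $\mathcal E(A_t,B_t)=3+o(1)$, $\|Z\|_F=o(1)$ and $J=o(1)$. The last two bounds give $\|G_t\|_{op}=r+o(1)$ and $\mu=o(1)$, so $G_t\in\mathcal N$.

All error terms are uniform in $t$. The induction therefore continues up to $T_{\max}$, which proves Theorem 4.4. ∎
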